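# SVD-free Nuclear Norm Regularization at Rate $O(1/T)$ from Sampled Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix models are often fitted by minimizing a non-smooth convex loss plus a nuclear norm penalty. Xiao, Li, Yang and Zhang solved this problem without a full SVD, reaching error $O(1/\sqrt T)$ with $T$ subgradients and $T$ leading singular vector computations. In this paper, we show that for a fixed regularization parameter one can have a faster rate, a weaker oracle and cheaper iterations at once. When the loss is an average of $M$ convex Lipschitz functions, our algorithm reaches error $O(1/T)$ with $T$ subgradients of *individual summands*. The bound holds after a burn-in that is nearly linear in $M$. Its leading coefficient is optimal up to an absolute constant and depends on neither $M$ nor the matrix size. For large $T$, the amortized cost of an iteration is that of a plain sparse subgradient step. We assume no smoothness, strong convexity or boundedness of the iterates. For general stochastic subgradients, we show that the remaining $1/\sqrt T$ term depends only on the largest variance in a single direction, and we determine this term up to a logarithmic factor.

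## 1 Introduction

Many learning tasks, from collaborative filtering to multi-task learning, look for a matrix of low rank. The usual convex formulation is

$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_* \tag{1}$$

where $f$ is convex, $\lambda>0$ and $m\le n$. We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|$ for the nuclear, spectral and Frobenius norms.

For a $G$-Lipschitz loss, Xiao *et al.* [2017] proposed the convex-concave method SECONE. Their main theorem assumes bounded iterates and gives an $O(1/\sqrt T)$ error bound. This bound is at least $G\|A_*\|/\sqrt T$, where $A_*$ is a minimizer, and it contains a dual radius that can be as large as $\sqrt m$. The rate is optimal when all of $F$ is a black box. In (1), however, the regularizer is known.

We exploit this knowledge when $f$ is an average of $M$ convex $G$-Lipschitz functions and each oracle call sees only one of them. First, if $\|A_*\|_2\le R$, we obtain

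$$F(\widehat A)-F(A_*)=O\!\left(\frac{G^2R}{\lambda T}\right)$$

from $T$ calls, once $T$ exceeds $M$ times a polynomial in $G/\lambda$ and $\log T$. For fixed $G/\lambda$, polylogarithmically many passes over the data thus give accuracy $O(1/M)$, where stochastic subgradient descent guarantees $\widetilde O(1/\sqrt M)$. The setting of the main theorem of Xiao *et al.* is the case $M=1$.

Second, for fixed $G/\lambda$, all the dense linear algebra in a run takes $\widetilde O(mn\sqrt T)$ operations. The remaining work is proportional to the number of entries that the oracle reads and writes.

Third, we treat streams of samples, and we prove lower bounds in both settings.

The main obstacle is sampling noise. A fast rate requires cutting planes, but a slope estimated from $B$ samples has error about $G/\sqrt B$. A cut that is accurate to $\varepsilon$ at a distant minimizer therefore seems to need $B\approx\varepsilon^{-2}$. We avoid this by *replaying* a short stochastic trajectory, giving every summand exactly the same weight. The replayed cut is a true lower bound on $f$ everywhere, so the noise matters only inside a small ball.

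The results are theoretical. The absolute constants and the powers of $G/\lambda$ in the burn-in are large, and we have not optimized them.

**Applications** Two families of non-smooth losses fit this setting.

- **Robust Trace Regression and Matrix Classification:** Each summand is an absolute or hinge loss of a linear measurement $\langle X_i,A\rangle$. Then $G=\max_i\|X_i\|$, and a subgradient is as sparse as $X_i$.
- **Robust Low-rank Matrix Approximation:** Here $f(A)=\sum_{ij}|A_{ij}-Y_{ij}|/mn$. A sampled subgradient has at most one nonzero entry and norm at most $1$, while its variance in any direction is at most $1/mn$.

## 2 Related Work

We review the regularized and constrained problems, and then the techniques that we borrow.

### 2.1 Nuclear-norm Regularized Problems

Proximal subgradient descent [Duchi and Singer, 2009] solves (1) at rate $O(1/\sqrt T)$ with one SVD per step. SECONE [Xiao *et al.*, 2017] replaces the SVD by a leading singular pair, for both exact and stochastic subgradients. Faster black-box rates are known for uniformly convex regularizers [Diakonikolas and Guzmán, 2021], but the nuclear norm is not one of them.

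For non-smooth finite sums, Woodworth and Srebro [2016] obtain $\widetilde O(M+\sqrt M\,G\|A_*\|/\varepsilon)$ calls using the proximal mappings of the summands. We use only subgradients, and our coefficient of $1/\varepsilon$ does not grow with $M$.

### 2.2 Nuclear-norm Constrained Problems

On a nuclear norm ball, Thekumparampil *et al.* [2020] use $O(\varepsilon^{-2})$ stochastic subgradients, together with either $O(\varepsilon^{-1})$ projections or $O(\varepsilon^{-2})$ leading singular pairs; see also Asgari and Neely [2023]. With Lanczos iterations, the latter approach and the rank-one sketch of Carmon *et al.* [2019] take $\widetilde O(\varepsilon^{-5/2})$ matrix-vector products.

Recent work obtains a nearly $1/T$ rate from exact subgradients of Euclidean-Lipschitz losses on the $\ell_1$ ball [Bullins *et al.*, 2026; Martínez-Rubio and Guzmán, 2026; Loginov *et al.*, 2026]. No dimension-free analogue holds on the nuclear norm ball, which is a Euclidean ball when $m=1$. Our gain comes from the fixed positive $\lambda$.

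### 2.3 Cutting Planes and Sliding

An approximate dual solution is known to locate the primal solution near a singular subspace [Ding *et al.*, 2021; Fan *et al.*, 2021]. Lemma 3 is a version of this principle.

Our outer loop adapts the subgradient ellipsoid method [Rodomanov and Nesterov, 2023] and the online Newton step [Hazan *et al.*, 2007]. It averages as in the accuracy certificates of Nemirovski *et al.* [2010]. General cutting-plane methods converge linearly only at a dimension-dependent rate, and the standard way to give them noisy cuts uses batches of order $\varepsilon^{-2}$ [Obozov and Gasnikov, 2026].

Our inner loop combines the extrapolation of Chambolle and Pock [2011] with gradient sliding [Lan, 2016; Lan *et al.*, 2020]. It runs in a small ball, as in Carmon *et al.* [2020]. The lower bounds use the sign-revealing argument of Braun *et al.* [2017] and a testing argument like that of Agarwal *et al.* [2012].

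## 3 Main Results

We present the finite-sum algorithm first, followed by its stochastic version and the lower bounds.

### 3.1 The Basic Algorithm

Let $f(A)=\mathbf E_\xi f(A;\xi)$. An oracle call returns $g(A;\xi)\in\partial f(A;\xi)$, where $g$ is a fixed measurable selection. We put $f'(A)=\mathbf E_\xi g(A;\xi)\in\partial f(A)$. In this subsection $\xi$ is uniform on $\{1,\dots,M\}$, and the algorithm may choose the index.

**Assumption 1.** *Each $f(\cdot;\xi)$ is convex and $G$-Lipschitz in the Frobenius norm, and $f$ is $G_0$-Lipschitz, where $\lambda\le G_0\le G$. Problem (1) has a minimizer $A_*$ with $\|A_*\|_2\le R$. The bounds $G,G_0,R$ are known.*

One may always take $G_0=G$, and if $\lambda>G_0$ then zero is optimal. Xiao *et al.* assume $f\ge0$ and $f(0)\le C$, in which case $R=C/\lambda$ is valid.

Fix an accuracy $0<\varepsilon\le G_0^2R/\lambda$ and a failure probability $\delta\in(0,1)$, and define

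$$r=\frac{G_0^2}{\lambda^2},\qquad \kappa=\frac{G^2}{G_0^2},\qquad N=\frac{G^2R}{\lambda\varepsilon},\qquad L=\ln\frac{2rN}{\delta}.$$

Let $z\in[1,mn]$ bound the number of entries that an oracle call reads or returns. We count real arithmetic operations and random draws outside the oracle. The only matrices we factorize have $O(r)$ rows or columns, and these factorizations are charged at the usual cost.

To describe the algorithm, replace $F(A)$ by $F(R\sqrt r\,A)/(G_0R\sqrt r)$. This preserves $r,\kappa,N$ and gives

$$G_0=1,\qquad R=\lambda=r^{-1/2},\qquad G^2=\kappa,\qquad \varepsilon=\kappa/N\le1. \tag{2}$$

Like Xiao *et al.*, we use a convex-concave formulation, but we also restrict the Frobenius norm of the dual variable:

$$\min_A\max_{V\in\mathcal V}\ f(A)+\langle V,A\rangle,\qquad \mathcal V=\{V:\|V\|_2\le\lambda,\ \|V\|\le1\}.$$

A matrix in $\mathcal V$ has only $O(r)$ singular values comparable to $\lambda$. This makes two deterministic routines cheap:

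- $\mathrm{Subspace}(W,q)$ returns projectors of rank $O(r)$ that capture the large singular directions of $W$ (Lemma 1).
- $\mathrm{Clip}(W,\rho)$ returns an approximate projection $V$ of $W$ onto $\mathcal V$ and a low-rank matrix $Z$ (Lemma 2).

Algorithm 1 explores a ball around a point $X$ and returns a primal-dual pair and a cut. Its two slopes $c,c'$ will differ only in Section 3.2.

---

**Algorithm 1** Probe$(X,\eta,S,K)$

1. **Initialize:** $\beta=\eta S$, $B=SK$, $A_1=\bar A_0=\bar A_{-1}=X$, $V_0=0$.
2. **For** $s=1,\dots,S$:
   - Let $V_s$ be the matrix $V$ returned by $\mathrm{Clip}\big(V_{s-1}+(2\bar A_{s-1}-\bar A_{s-2})/\beta,\ 1/(2S)\big)$.
   - For $t=(s-1)K+1,\dots,sK$, draw a fresh $\xi_t$, put $g_t=g(A_t;\xi_t)$, and set
   $$A_{t+1}=\operatorname*{argmin}_{\|A-X\|\le\beta}\ \langle g_t+V_s,A\rangle+\frac{\|A-\bar A_{s-1}\|^2+K\|A-A_t\|^2}{2\beta}.$$
   - Let $\bar A_s$ be the mean of these $K$ matrices $A_{t+1}$.
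3. Put $\widetilde A=\frac1S\sum_{s=1}^S\bar A_s$ and $\widetilde V=\frac1S\sum_{s=1}^SV_s$.
4. **Replay:** Let $B'=M\lceil B/M\rceil$. For $k=1,\dots,B'$, put $i_k=1+(k\bmod M)$ and draw $t_k$ independently and uniformly from $\{1,\dots,B\}$. If $M=1$, take $t_k=k$ instead. Set
$$c=c'=\widetilde V+\frac1{B'}\sum_k g(A_{t_k};i_k).$$
5. **Output:** $(\widetilde A,\widetilde V,c,c')$.

---

Algorithm 2 runs in epochs. In each epoch, the current dual matrix defines an ellipsoid that contains $A_*$ and has only $O(r^2)$ long axes. The cuts are then used to halve a primal-dual gap.

For a positive definite operator $\Sigma$ on $\mathbb R^{m\times n}$, write $\|c\|_\Sigma^2=\langle c,\Sigma c\rangle$. Let $c\otimes c$ be the operator $A\mapsto\langle c,A\rangle c$, and let $C_1$ be a sufficiently large absolute constant.

---

**Algorithm 2** SVD-free Method with Replayed Cuts

1. **Initialize:** $V=0$, $J=\lceil C_1r^4L^2\rceil$, $\gamma=1/(6\sqrt J)$.
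2. **For** $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta>\varepsilon/2$:
   - Put $\eta=\Delta/2400$, $\tau=50\eta\sqrt J$, $S=\lceil600\sqrt{\Delta/J}/\eta\rceil$ and $K=\lceil\kappa S\rceil$.
   - Compute $(P,Q)=\mathrm{Subspace}(V,\log_2(2/\Delta))$, and let $\Pi$ be the operator $A\mapsto PAQ$.
   - Put $\Sigma_1=2\Pi+64\Delta I$ and $X_1=0$.
   - For $j=1,\dots,J$, compute $(\widetilde A_j,\widetilde V_j,c_j,c_j')=\mathrm{Probe}(X_j,\eta,S,K)$ and set
   $$\omega_j=\frac1{\max\{\tau,\|c_j\|_{\Sigma_j}\}},\qquad \Sigma_{j+1}^{-1}=\Sigma_j^{-1}+\gamma\omega_j^2\,c_j\otimes c_j,\qquad X_{j+1}=X_j-3\gamma\omega_j\Sigma_{j+1}c_j'.$$
   - Set $(A,V)=\sum_j\omega_j(\widetilde A_j,\widetilde V_j)\big/\sum_j\omega_j$.
3. **Output:** $\widehat A=\frac\varepsilon2Z$, where $Z$ is returned by $\mathrm{Clip}(2A/\varepsilon,1)$.

---

All theorems are stated in the original scale.

**Theorem 1.** *Let $f$ be an average of $M$ functions, and let Assumption 1 hold. Algorithm 2 returns a matrix of rank at most $r$ such that $F(\widehat A)-F(A_*)\le\varepsilon$ with probability at least $1-\delta$. It makes*

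$$T=O\!\left(\frac{G^2R}{\lambda\varepsilon}+(M+\kappa)\,r^4L^3\right)$$

*oracle calls and performs*

$$O\!\left(zT+mn\big(r^3L^2\sqrt{N/\kappa}+r^8L^5\big)\right) \tag{3}$$

*operations. The hidden constants are absolute. For $M=1$, the algorithm is deterministic and always succeeds.*

Equivalently, the error is $O(G^2R/(\lambda T))$ for every budget $T$ that exceeds a constant times $(M+\kappa)r^4\ln^3(2rT/\delta)$. For fixed $r$ and $\delta$, the second term of (3) is $\widetilde O(mn\sqrt T)$, so the amortized cost per call is eventually $O(z)$.

### 3.2 The Stochastic Setting

Now let $\xi$ have an arbitrary distribution, and suppose that every call uses a fresh sample. We measure the noise in one direction at a time.

**Assumption 2.** *A number $\nu$ is known such that $\mathbf E\langle g(A;\xi)-f'(A),U\rangle^2\le\nu^2\|U\|^2$ for all $A$ and $U$.*

We make two changes. In step 4 of Algorithm 1, we draw fresh samples $\xi_t'$ and set

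$$c=\widetilde V+\frac1B\sum_{t=1}^Bg_t,\qquad c'=\widetilde V+\frac1B\sum_{t=1}^Bg(A_t;\xi_t'). \tag{4}$$

In Algorithm 2, with a sufficiently large absolute constant $C_2$, we take

$$K=\left\lceil\kappa S+C_2\sqrt{\frac\Delta\varepsilon}\cdot\frac{\sqrt J\nu^2+\kappa\Delta}{\delta\eta^2JS}\right\rceil. \tag{5}$$

Here $\nu$ is in the scale (2), that is, divided by $G_0$.

**Theorem 2.** *Under Assumptions 1 and 2, the modified algorithm satisfies $F(\widehat A)-F(A_*)\le\varepsilon$ with probability at least $1-\delta$. It uses*

$$T=O\!\left(\frac1\delta\Big(\frac{G^2R}{\lambda\varepsilon}+\frac{r^3\nu^2R^2L}{\varepsilon^2}\Big)+\kappa r^4L^3\right)$$

*samples, and its operation count is (3).*

For constant $\delta$ and $T$ past the burn-in, the error is

$$O\!\left(\frac{G^2R}{\lambda T}+\frac{r\nu\sqrt L\cdot R\sqrt r}{\sqrt T}\right).$$

The usual guarantee on this class is $O(G\cdot R\sqrt r/\sqrt T)$. Theorem 2 replaces $G$ by $r\nu\sqrt L$ in the slow term. This is a gain when the noise is spread over many directions, as in entry sampling, where $\nu=G/\sqrt{mn}$.

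### 3.3 Lower Bounds

**Theorem 3.** *Let $G\ge G_0\ge2\lambda$. Consider a randomized algorithm that makes at most $T$ oracle calls, may also see function values, and reaches accuracy $\varepsilon$ with probability at least $2/3$ on every admissible instance.*

*(a) In the finite-sum setting, if $M\ge\kappa$, $\varepsilon\le\lambda R/2$ and $n\ge N+1$, then $T\ge N/1536-3\kappa$.*

*(b) In the stochastic setting, if $\nu>0$, $G\ge G_0+r\nu$ and $m\ge r$, then $T=\Omega(r^3\nu^2R^2/\varepsilon^2)$ for all sufficiently small $\varepsilon$.*

In these ranges, the leading term of Theorem 1 is optimal. For constant $\delta$, the $\varepsilon^{-2}$ term of Theorem 2 is optimal up to the factor $L$. We do not claim that the burn-in terms are optimal.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 use the scale (2).

### 4.1 Proof of Theorem 1

By optimality, $-\lambda U\in\partial f(A_*)$ for some subgradient $U$ of the nuclear norm at $A_*$. Such a $U$ has at least $\operatorname{rank}A_*$ singular values equal to one, and $\lambda\|U\|\le1$. Hence

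$$\operatorname{rank}A_*\le r,\qquad\|A_*\|\le1,\qquad\lambda\|A_*\|_*\le1. \tag{6}$$

The support function of the intersection $\mathcal V$ is an infimal convolution:

$$h(A):=\max_{V\in\mathcal V}\langle V,A\rangle=\min_Z\big\{\lambda\|Z\|_*+\|A-Z\|\big\}.$$

Put $H=f+h$. Since $F(Z)\le f(A)+\|A-Z\|+\lambda\|Z\|_*$, we have $H\ge F(A_*)$. For $V\in\mathcal V$, define

$$\Gamma(A,V)=\big[H(A)-F(A_*)\big]+\big[\lambda\|A_*\|_*-\langle V,A_*\rangle\big]=H(A)-f(A_*)-\langle V,A_*\rangle .$$

Both brackets are nonnegative, and $\Gamma$ is jointly convex. The proof has four parts.

**Part I: Linear algebra.** We use Frequent Directions [Ghashami *et al.*, 2016, Theorems 1.1 and 1.5]. Given $W$ and an integer $\ell$, it deterministically computes, in $O(mn\ell)$ operations, a matrix $W'$ with at most $2\ell$ rows such that

$$0\le\|Wx\|^2-\|W'x\|^2\le\frac{\sum_{i>k}\sigma_i(W)^2}{\ell-k}\qquad\text{for all unit }x\text{ and all }k<\ell .$$

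**Lemma 1.** *Given $W$ and an integer $q\ge1$, one can compute in $O(mnrq)$ operations orthogonal projectors $P,Q$ of rank at most $20r$, in factored form, with the following property. Let $\theta>0$ satisfy $\sum_i\min\{\sigma_i(W)/\theta,1\}^2\le r$. Let $\sigma\ge\theta$, and let $u,v$ be unit vectors with $\|Wv/\sigma-u\|\le e$ and $\|W^\top u/\sigma-v\|\le e$. Then*

$$\max\{\|(I-P)u\|,\ \|(I-Q)v\|\}\le2e+2^{-q}.$$

*Proof.* Take $k=\lceil r\rceil$ and $\ell=5k$, and let $Q_0$ project onto the row space of $W'$. At most $r$ singular values of $W$ exceed $\theta$, so $\sum_{i>k}\sigma_i(W)^2\le r\theta^2$. Therefore $\|W(I-Q_0)\|_2\le\theta/2$.

For $i=1,\dots,q$, let $P_i$ project onto the range of $WQ_{i-1}$, and let $Q_i$ project onto the range of $W^\top P_i$. Each step costs $O(mnr)$, and

$$(I-P_i)W=(I-P_i)W(I-Q_{i-1}),\qquad W(I-Q_i)=(I-P_i)W(I-Q_i).$$

By induction, all these matrices have spectral norm at most $\theta/2$. It follows that

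$$\|(I-P_i)u\|\le e+\tfrac12\|(I-Q_{i-1})v\|,\qquad\|(I-Q_i)v\|\le e+\tfrac12\|(I-P_i)u\|.$$

Return $P_q$ and $Q_q$. ∎

**Lemma 2.** *Given $W$ and $\rho\in(0,1]$, one can compute in $O\big(mnr\log(r(2+\|W\|)/\rho)\big)$ operations a matrix $V\in\mathcal V$ and a matrix $Z$ of rank at most $r$ such that*

$$\langle W-V,U-V\rangle\le\rho\quad\text{for all }U\in\mathcal V,\qquad\lambda\|Z\|_*+\|W-Z\|\le h(W)+1 .$$

*Proof.* For an orthogonal projector $Q$, let $\mathcal V_Q=\{V:\|VQ\|_2\le\lambda,\ \|V\|\le1\}$, which contains $\mathcal V$. Let $Z(\theta)$ be $WQ$ with its singular values soft-thresholded at $\theta$. Let $\theta_Q$ be the least $\theta\ge\lambda$ with

$$\frac{\|W-Z(\theta)\|^2}{\theta^2}=\sum_i\min\{\sigma_i(WQ)/\theta,1\}^2+\frac{\|W(I-Q)\|^2}{\theta^2}\le r .$$

Put $Z_Q=Z(\theta_Q)$ and $V_Q=\lambda(W-Z_Q)/\theta_Q\in\mathcal V_Q$. Then $\operatorname{rank}Z_Q\le r$, and either $\theta_Q=\lambda$ or $\|V_Q\|=1$. Moreover,

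$$W-V_Q=Z_Q+(\theta_Q/\lambda-1)V_Q,\qquad\langle Z_Q,V_Q\rangle=\lambda\|Z_Q\|_* .$$

Both summands of $W-V_Q$ are outer normals to $\mathcal V_Q$ at $V_Q$. Hence $V_Q$ is the projection of $W$ onto $\mathcal V_Q$. In particular, $V_I$ is the projection onto $\mathcal V$.

Now take $Q$ from Lemma 1. The pair $(V_Q,Z_Q)$ can be computed from a thin factorization of $WQ$ in $O(mnr)$ operations. Lemma 1 with $\theta=\theta_I$ and $e=0$ gives $\|Z_I(I-Q)\|\le2^{-q}\|W\|=:\chi^2$. Since $V_I\in\mathcal V_Q$,

$$\|V_Q-V_I\|^2\le\langle W-V_I,V_Q-V_I\rangle\le\langle Z_I,V_Q\rangle-\lambda\|Z_I\|_*\le\langle Z_I(I-Q),V_Q\rangle\le\chi^2 .$$

Thus $V=V_Q/(1+\chi/\lambda)$ lies in $\mathcal V$, and $\|V-V_I\|\le2\chi/\lambda$. For $U\in\mathcal V$,

$$\langle W-V,U-V\rangle\le\langle W-V_I,V_I-V\rangle+\langle V_I-V,U-V\rangle\le(\|W\|+2)\,2\chi/\lambda .$$

Choose the least $q\ge1$ that makes this at most $\rho$. Then $\chi\|W\|\le1/2$, and $Z=Z_Q$ satisfies

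$$\lambda\|Z\|_*+\|W-Z\|=\langle V_Q,W\rangle+\frac{\theta_Q}{\lambda}\big(\|V_Q\|-\|V_Q\|^2\big)\le h(W)+\chi\|W\|+\tfrac14 .\qquad∎$$

**Lemma 3.** *If an epoch starts with $\lambda\|A_*\|_*-\langle V,A_*\rangle\le\Delta$, then $\|A_*\|_{\Sigma_1^{-1}}\le1$.*

*Proof.* Write an SVD $A_*=\sum_i\sigma_iu_iv_i^\top$, and put $e_i^2=2(1-u_i^\top Vv_i/\lambda)$. Since $\|V\|_2\le\lambda$, both $\|Vv_i/\lambda-u_i\|$ and $\|V^\top u_i/\lambda-v_i\|$ are at most $e_i$. Since $\sigma_i\le R=\lambda$,

$$\sum_i\sigma_i^2e_i^2\le\lambda\sum_i\sigma_ie_i^2\le2\Delta .$$

Apply Lemma 1 with $\theta=\sigma=\lambda$, noting that $2^{-q}\le\sqrt\Delta$. By Minkowski's inequality and (6), both $\|(I-P)A_*\|$ and $\|A_*(I-Q)\|$ are at most $2\sqrt{2\Delta}+\sqrt\Delta\le4\sqrt\Delta$. Hence $\|A_*-\Pi A_*\|^2\le32\Delta$, and

$$\|A_*\|^2_{\Sigma_1^{-1}}\le\frac{\|\Pi A_*\|^2}{2}+\frac{32\Delta}{64\Delta}\le1 .\qquad∎$$

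**Part II: One probe.** The next lemma covers both versions of Algorithm 1. Define

$$\ell_t(A)=f(A_t)+\langle f'(A_t),A-A_t\rangle,\qquad\ell^\circ=\frac1B\sum_{t=1}^B\ell_t,\qquad c^\circ=\nabla\ell^\circ+\widetilde V .$$

In the finite-sum version, let

$$\ell^\sharp(A)=\frac1{B'}\sum_k\big[f(A_{t_k};i_k)+\langle g(A_{t_k};i_k),A-A_{t_k}\rangle\big],\qquad c^\sharp=c .$$

Every index occurs exactly $B'/M$ times, so $\ell^\sharp\le f$ everywhere, for every outcome of the draws. In version (4), let $\ell^\sharp=\ell^\circ$ and $c^\sharp=c^\circ$. In both versions, $\ell^\sharp\le f$ and $c^\sharp=\nabla\ell^\sharp+\widetilde V$.

**Lemma 4.** *If $K\ge\kappa S$, there is a random variable $e\ge0$ with $\mathbf E\exp\big((e/(16\eta))^2\big)\le3$ such that*

$$\Gamma(\widetilde A,\widetilde V)+\beta\|c\|\le\langle c^\sharp,X-A_*\rangle+4\eta+e. \tag{7}$$

*For $M=1$, we have $e=0$.*

*Proof.* Fix $A$ with $\|A-X\|\le\beta$, and put $n_t=f'(A_t)-g_t$. By strong convexity of the subproblem defining $A_{t+1}$,

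$$\begin{aligned}2\beta\langle g_t+V_s,A_{t+1}-A\rangle\le{}&\|A-\bar A_{s-1}\|^2-\|A-A_{t+1}\|^2-\|A_{t+1}-\bar A_{s-1}\|^2\\&+K\big(\|A-A_t\|^2-\|A-A_{t+1}\|^2-\|A_{t+1}-A_t\|^2\big).\end{aligned}$$

The Lipschitz bounds give

$$f(A_{t+1})-\ell_t(A)\le\langle g_t,A_{t+1}-A\rangle+2G\|A_{t+1}-A_t\|+\langle n_t,A_t-A\rangle .$$

Combine these two inequalities using $2Gx-Kx^2/(2\beta)\le2G^2\beta/K\le2\eta$. Average within each round, apply Jensen's inequality, and sum over the rounds. With $E_s=\bar A_s-\bar A_{s-1}$, the result is

$$\sum_s\big[f(\bar A_s)+\langle V_s,\bar A_s-A\rangle\big]-S\ell^\circ(A)\le\beta+2\eta S-\sum_s\frac{\|E_s\|^2}{2\beta}+\frac1K\sum_t\langle n_t,A_t-A\rangle. \tag{8}$$

For $U\in\mathcal V$, Lemma 2 gives

$$\langle2\bar A_{s-1}-\bar A_{s-2},U-V_s\rangle\le\frac\beta2\big(\|U-V_{s-1}\|^2-\|U-V_s\|^2-\|V_s-V_{s-1}\|^2\big)+\frac\beta{2S}.$$

We have $\bar A_s-(2\bar A_{s-1}-\bar A_{s-2})=E_s-E_{s-1}$ and $E_0=0$. Summation by parts gives

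$$\sum_s\langle E_s-E_{s-1},U-V_s\rangle=\langle E_S,U-V_S\rangle+\sum_{s\ge2}\langle E_{s-1},V_s-V_{s-1}\rangle .$$

Bounding each inner product on the right by $\langle x,y\rangle\le\|x\|^2/(2\beta)+\beta\|y\|^2/2$, we obtain

$$\sum_s\langle\bar A_s,U-V_s\rangle\le\beta+\sum_s\frac{\|E_s\|^2}{2\beta}. \tag{9}$$

Let $e=e_1+e_2+e_3+e_4$, where

$$e_1=\frac1B\Big|\sum_t\langle n_t,A_t-X\rangle\Big|,\quad e_2=\frac\beta B\Big\|\sum_tn_t\Big\|,\quad e_3=\beta\|c-c^\circ\|,\quad e_4=|\ell^\sharp(X)-\ell^\circ(X)| .$$

Add (8) and (9), divide by $S$, and maximize over $U$. This yields

$$H(\widetilde A)\le\ell^\circ(X)+\langle\widetilde V,X\rangle+\langle c^\circ,A-X\rangle+4\eta+e_1+e_2$$

simultaneously for all $A$ in the ball. Minimizing over $A$ gives

$$H(\widetilde A)\le\ell^\sharp(X)+\langle\widetilde V,X\rangle-\beta\|c\|+4\eta+e .$$

Because $\ell^\sharp\le f$,

$$f(A_*)+\langle\widetilde V,A_*\rangle\ge\ell^\sharp(X)+\langle\widetilde V,X\rangle+\langle c^\sharp,A_*-X\rangle .$$

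Subtracting proves (7). For $M=1$, all four $e_i$ vanish.

It remains to bound $e$. For $b$ martingale differences in a Hilbert space, each of norm at most $a$, the norm of their mean exceeds $u$ with probability at most $2\exp(-bu^2/(2a^2))$ [Pinelis, 1994, Theorem 3.5]. This applies to each $e_i$ with $a=2G\beta$ and $b\ge B$:

- For $e_1$ and $e_2$, the $n_t$ are martingale differences of norm at most $2G$, and $\|A_t-X\|\le\beta$.
- In version (4), $e_3=e_2$ and $e_4=0$.
- In the finite-sum version, condition on the trajectory. The replayed terms are then independent, and $\mathbf E\,\ell^\sharp=\ell^\circ$. The $k$-th slope has norm at most $G$. The $k$-th value at $X$ lies in the fixed interval $[f(X;i_k)-2G\beta,\ f(X;i_k)]$.

Since $G^2\beta^2/B\le\eta^2$, we get $\Pr(e_i>u)\le2\exp(-u^2/(8\eta^2))$. Integration gives $\mathbf E\exp\big((e_i/(4\eta))^2\big)\le3$. Convexity of $x\mapsto\exp(x^2)$ then gives the claim for $e$. ∎

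**Part III: One epoch.** Let $d=\operatorname{rank}\Pi\le400r^2$. Since $\eta\ge1/(4800N)$, a large enough $C_1$ ensures that in every epoch

$$\sqrt J\ge56\,d\ln(1+192/\eta^2). \tag{10}$$

Let $\zeta_j=4\eta+e^{(j)}$ be the error term of (7) in probe $j$. By successive conditioning and Markov's inequality, $\sum_j(e^{(j)}/(16\eta))^2\le9J/4$ except with probability at most $3^J\exp(-9J/4)\le\exp(-J)$. By the Cauchy–Schwarz inequality, with probability at least $1-\exp(-J)$,

$$\sum_j\zeta_j\le28\eta J. \tag{11}$$

Put $D_j=X_j-A_*$ and $\Phi_j=\|D_j\|^2_{\Sigma_j^{-1}}$, and define

$$u_j=\omega_j\langle c_j-c_j^\sharp,D_j\rangle,\qquad u_j'=\omega_j\langle c_j'-c_j^\sharp,D_j\rangle,\qquad w_j=\|c_j'-c_j\|^2_{\Sigma_1}/\tau^2,$$

$$\psi_j=\mathbb 1[\Phi_j\le4]\,\big(4\gamma u_j^2-6\gamma u_j'+18\gamma^2w_j\big).$$

In the finite-sum version, $c_j=c_j'=c_j^\sharp$, so $\psi_j=0$.

**Lemma 5.** *Suppose that the hypothesis of Lemma 3 and inequality (11) hold, and that $\sum_{i\le j}\psi_i\le3/2$ for all $j\le J$. Then the epoch ends with $\Gamma(A,V)\le\Delta/2$.*

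*Proof.* Put

$$y_j=\omega_jc_j,\qquad a_j=\omega_j\langle c_j^\sharp,D_j\rangle,\qquad p_j=\omega_j\Gamma(\widetilde A_j,\widetilde V_j)+\beta\|y_j\|\ge0 .$$

By (7), $a_j\ge p_j-\zeta_j/\tau$. In particular, $|a_j|\le a_j+2\zeta_j/\tau$. The updates give the identity

$$\Phi_{j+1}=\Phi_j+\gamma(a_j+u_j)^2-6\gamma(a_j+u_j')+9\gamma^2\omega_j^2\|c_j'\|^2_{\Sigma_{j+1}} .$$

Since $\Sigma_{j+1}\preceq\Sigma_j\preceq\Sigma_1$ and $\|y_j\|_{\Sigma_j}\le1$, the last term is at most $18\gamma^2(1+w_j)$.

Suppose $\Phi_j\le4$. Then $|a_j+u_j|=|\langle y_j,D_j\rangle|\le2$. Considering the cases $|u_j|\le|a_j|$ and $|u_j|>|a_j|$ shows that $(a_j+u_j)^2\le4|a_j|+4u_j^2$. Therefore

$$\Phi_{j+1}+2\gamma p_j\le\Phi_j+10\gamma\zeta_j/\tau+18\gamma^2+\psi_j .$$

Lemma 3 gives $\Phi_1\le1$. Also $10\gamma\sum_j\zeta_j/\tau\le1$ by (11), and $18\gamma^2J=1/2$. By induction, $\Phi_{j+1}+2\gamma\sum_{i\le j}p_i\le4$ for all $j\le J$. Hence

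$$\sum_jp_j\le12\sqrt J. \tag{12}$$

We claim that $\omega_j=1/\tau$ for at least $J/2$ indices. Suppose not. Then $\|y_j\|_{\Sigma_j}=1$ for more than $J/2$ indices. By (12), at most $J/4$ indices have $\|y_j\|>48/(\beta\sqrt J)$. So there is a set $\mathcal I$ of at least $J/4$ indices with

$$\|y_j\|_{\Sigma_j}=1\quad\text{and}\quad\|y_j\|\le48/(\beta\sqrt J).$$

Let $Y=\gamma\sum_{j\in\mathcal I}y_j\otimes y_j$. By (12) again, $\operatorname{tr}Y\le96/(\beta^2\sqrt J)$.

Add the terms of $Y$ to $\Sigma_1^{-1}$ in increasing order of $j$. Just before term $j$ is added, the partial sum is at most $\Sigma_j^{-1}$. Each term therefore multiplies the determinant by at least $1+\gamma$, and

$$\ln\det(I+Y^{1/2}\Sigma_1Y^{1/2})\ge\frac J4\ln(1+\gamma)\ge\frac{\sqrt J}{28}.$$

On the other hand, concavity of $\ln\det$ bounds the left side by

$$\ln\det(I+2Y^{1/2}\Pi Y^{1/2})+64\Delta\operatorname{tr}Y\le d\ln\Big(1+\frac{192}{\eta^2}\Big)+\frac{6144\,\Delta}{\beta^2\sqrt J}<\frac{\sqrt J}{28}.$$

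Here we used $\beta\ge\eta$, inequality (10), and $\beta^2J\ge600^2\Delta$. This contradiction proves the claim.

Thus $\sum_j\omega_j\ge J/(2\tau)$. By convexity of $\Gamma$ and (12),

$$\Gamma(A,V)\le24\tau/\sqrt J=1200\eta=\Delta/2 .\qquad∎$$

**Part IV: Accuracy and cost.** By (6), the hypothesis of Lemma 3 holds in the first epoch, and Lemma 5 passes it from each epoch to the next. There are $O(L)$ epochs. For large $C_1$, inequality (11) therefore holds in all of them with probability at least $1-\delta/2$. For $M=1$ it always holds.

The last epoch has $\Delta\le\varepsilon$, so it ends with $H(A)\le F(A_*)+\varepsilon/2$. By Lemma 2 and the homogeneity of $h$,

$$F(\widehat A)\le f(A)+\|A-\widehat A\|+\lambda\|\widehat A\|_*\le H(A)+\varepsilon/2\le F(A_*)+\varepsilon .$$

*Oracle calls.* We have $S=O(1+1/\sqrt{J\Delta})$ and $B\le2\kappa S^2$. An epoch makes at most

$$J(2B+M)=O\big(\kappa/\Delta+(M+\kappa)J\big)$$

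calls. Summing over the epochs gives the stated $T$.

*Dense operations.* Since $\Sigma_j\preceq66I$, $\|c_j'\|\le2G$ and $\omega_j\le1/\tau$, we always have $\|X_j\|\le2G/\eta$. So every input to Clip has norm polynomial in $N$, and each call costs $O(mnrL)$. An epoch makes $JS=O(J+\sqrt{J/\Delta})$ such calls.

By the Sherman–Morrison formula, $\Sigma_j$ equals $\Sigma_1$ minus $j-1$ rank-one operators. It can thus be applied and updated in $O(mn(r+J))$ operations. Summing over the epochs gives the second term of (3).

*Sparse operations.* Within round $s$, put $x_t=A_t-X$ and $W=(\bar A_{s-1}-X-\beta V_s)/K$. The inner update is

$$x_{t+1}=q_t\,(x_t+W-\beta g_t/K),\qquad q_t=\min\Big\{\frac K{K+1},\ \frac{\beta}{\|x_t+W-\beta g_t/K\|}\Big\}>0 .$$

Store $x_t=\alpha_tY_t+\alpha_t'W$, with the updates

$$Y_{t+1}=Y_t-\frac{\beta g_t}{K\alpha_t},\qquad\alpha_{t+1}=q_t\alpha_t,\qquad\alpha_{t+1}'=q_t(\alpha_t'+1).$$

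Only $z$ entries of $Y_t$ change in a step. Hence $\|Y_t\|^2$ and $\langle Y_t,W\rangle$, and with them $q_t$, can be maintained in $O(z)$ operations. Any entry of $A_t$ is available in $O(1)$ operations.

To form $\bar A_s$, store $\sum_{u\le t}\alpha_uY_u$ as $(\sum_{u\le t}\alpha_u)Y_t-Y_t'$, with sums taken within the round. The increment $Y_{t+1}'-Y_t'=(\sum_{u\le t}\alpha_u)(Y_{t+1}-Y_t)$ is again sparse.

Finally, draw and bucket the replay times in advance, and make each replay call when its point is reached. The total cost is $O(mn)$ per round and $O(z)$ per call. This proves (3) and Theorem 1. ∎

### 4.2 Proof of Theorem 2

Lemmas 1–5 and inequality (11) remain valid. We only need to control the sums of the $\psi_j$.

Fix an epoch and condition on the history before probe $j$. If $\Phi_j\le4$, then $\|D_j\|^2\le4\cdot66$. Each of $c_j-c_j^\circ$ and $c_j'-c_j^\circ$ is a mean of $B$ martingale differences that obey Assumption 2. Hence, on this event,

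$$\mathbf Eu_j^2,\ \ \mathbf E(u_j')^2\ \le\ \frac{264\,\nu^2}{B\tau^2}.$$

Summing Assumption 2 over an orthonormal basis of the range of $\Pi$ gives $\mathbf E\|g(A;\xi)-f'(A)\|^2_{\Sigma_1}\le2d\nu^2+64\Delta\kappa$. Therefore

$$\mathbf Ew_j\le\frac{2(2d\nu^2+64\Delta\kappa)}{B\tau^2}.$$

The weight $\omega_j$ is determined by the trajectory, and given the trajectory, $c_j'$ has mean $c_j^\circ$. So the terms $\mathbb 1[\Phi_j\le4]\,u_j'$ are martingale differences.

Put $\Lambda=(\sqrt J\nu^2+\kappa\Delta)/(\eta^2JB)$. Recall that $\tau^2=2500\eta^2J$ and $\gamma=1/(6\sqrt J)$, and that $d\le\sqrt J$ by (10). The bounds above give

$$\mathbf E\sum_j\mathbb 1[\Phi_j\le4]\big(4\gamma u_j^2+18\gamma^2w_j\big)=O(\Lambda),\qquad\mathbf E\Big(6\gamma\sum_j\mathbb 1[\Phi_j\le4]\,u_j'\Big)^2=O(\Lambda).$$

By Markov's inequality and Doob's maximal inequality, the probability that some partial sum of the $\psi_j$ exceeds $3/2$ is $O(\Lambda)$.

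The choice (5) gives $\Lambda\le\delta\sqrt{\varepsilon/\Delta}/C_2$, and the numbers $\sqrt{\varepsilon/\Delta}$ sum to less than $5$ over the epochs. For large $C_2$, these failures have total probability at most $\delta/2$. The accuracy claim now follows as in Part IV.

An epoch uses

$$2JB=O\!\left(\kappa J+\frac\kappa\Delta+\frac1\delta\sqrt{\frac\Delta\varepsilon}\Big(\frac{\sqrt J\nu^2}{\Delta^2}+\frac\kappa\Delta\Big)\right)$$

samples. The sum over the epochs is $O\big(\kappa JL+(\kappa/\varepsilon+\sqrt J\nu^2/\varepsilon^2)/\delta\big)$. Undoing the scaling turns $\nu^2/\varepsilon^2$ into $r\nu^2R^2/\varepsilon^2$, which gives the stated bound. The operation count is proved as before. ∎

### 4.3 Proof of Theorem 3

We return to the original scale.

**Part (a).** Let $k=\lceil\kappa\rceil\le M$, $p=\lfloor N/(256k)\rfloor$ and $a=16\varepsilon/G$. We may assume $p\ge1$, since otherwise the bound is trivial.

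Let $x=A_{11}$, and label $kp$ other entries of the first row as $w_{li}$, with $l\le k$ and $i\le p$. For independent uniform signs $b_{li}$, put

$$\phi_l(A)=\max\Big\{0,\ \max_i\,(a-b_{li}w_{li})\Big\}.$$

Every summand contains the term $-\lambda\min\{x,R/2\}$. Choose $k$ disjoint groups of $\lfloor M/k\rfloor$ summands, and add $\frac G2\phi_l$ to each summand in group $l$. Each summand is convex and $G$-Lipschitz. The average has squared Lipschitz constant at most $\lambda^2+G^2/(4k)\le G_0^2$.

Evaluate $F$ at $x=R/2$, $w=ab$, with all other entries zero. This shows $\min F\le\lambda kpa^2/R\le\varepsilon$. Since $F(A)\ge\lambda\|A\|_*-\lambda R/2$, a minimizer exists, and it has spectral norm at most $R$. The instance is therefore admissible.

We also have $F\ge\frac G{4k}\sum_l\phi_l$. An $\varepsilon$-solution has $F\le2\varepsilon$, so it satisfies $\phi_l<a$ for at least $k/2$ groups.

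For $\phi_l$, let the oracle use the first active affine piece, with the zero piece first and the others ordered by index. We can simulate a call to group $l$ as follows. Reveal the hidden signs of the group in order of decreasing $|w_{li}|$, breaking ties by index. Stop at the first one with $b_{li}w_{li}\le0$, or when none remain. No piece that is still hidden can be the first active one, so the revealed signs determine the answer. Each revelation stops the process with probability at least $1/2$. A call thus reveals at most two signs in expectation.

Treat the output as one more call to each group. If $\phi_l<a$ there, then $b_{li}w_{li}>0$ for all $i$, and all $p$ signs of group $l$ end up revealed. Hence

$$\frac23\cdot\frac{kp}2\le2(T+k),$$

which gives $T\ge kp/6-k\ge N/1536-3\kappa$.

**Part (b).** Let $k=\lfloor r/4\rfloor\ge r/8$, $a=R/(600\sqrt k)$ and $\mu=10\varepsilon/(ak^2)$. Take $\varepsilon$ small enough that $\mu\le\min\{\nu/2,\ G_0/(4k)\}$.

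Let $b$ be a uniformly random $k\times k$ sign matrix. Given $b$, let $\xi$ have independent entries in $\{\pm\nu\}$ with means $\mu b_{ij}$. With $w_{ij}=A_{i,k+j}$, define

$$f(A;\xi)=-\lambda\sum_{i\le2k}A_{ii}+\sum_{i,j\le k}\big(\xi_{ij}w_{ij}+\mu\max\{|w_{ij}|-a,\,0\}\big).$$

The mean $f$ has squared Lipschitz constant at most $2k\lambda^2+4\mu^2k^2\le G_0^2$. Each sample function is $(G_0+k\nu)$-Lipschitz, and Assumption 2 holds. Since the nuclear norm dominates the partial trace,

$$F(A)\ge-\mu ak^2+\mu a\cdot\#\{(i,j):b_{ij}w_{ij}\ge0\}.$$

The value $-\mu ak^2$ is attained by the positive semidefinite matrix

$$a\begin{pmatrix}\|b\|_2I&-b\\-b^\top&\|b\|_2I\end{pmatrix},$$

padded with zeros. Its spectral norm is $2a\|b\|_2$. A standard Gaussian $k\times k$ matrix has expected spectral norm at most $2\sqrt k$ [Vershynin, 2018, Theorem 7.3.1]. Conditioning on its signs and applying Jensen's inequality gives $\mathbf E\|b\|_2\le3\sqrt k$. So the instance is admissible with probability at least $0.99$.

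Estimate $b_{ij}$ by $-\operatorname{sign}w_{ij}$ at the output. An $\varepsilon$-solution gets at most a tenth of the signs wrong, and the algorithm finds one with overall probability at least $0.66$. The expected fraction of wrong signs is therefore at most $0.41$.

On the other hand, flipping one $b_{ij}$ changes the law of a sample by Kullback–Leibler divergence at most $3\mu^2/\nu^2$. By Pinsker's inequality, any estimate of $b_{ij}$ from $T$ samples errs with probability at least

$$\frac12\Big(1-\sqrt{3T\mu^2/(2\nu^2)}\Big).$$

Hence $T\ge\nu^2/(50\mu^2)=\Omega(r^3\nu^2R^2/\varepsilon^2)$. ∎

## References

[Agarwal *et al.*, 2012] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[Asgari and Neely, 2023] K. Asgari and M. Neely. Nonsmooth projection-free optimization with functional constraints. arXiv:2311.11180.

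[Braun *et al.*, 2017] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

[Bullins *et al.*, 2026] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

[Carmon *et al.*, 2019] Y. Carmon, J. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

[Carmon *et al.*, 2020] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[Chambolle and Pock, 2011] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

[Diakonikolas and Guzmán, 2021] J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. arXiv:2101.11041.

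[Ding *et al.*, 2021] L. Ding, A. Yurtsever, V. Cevher, J. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.*, 2021.

[Duchi and Singer, 2009] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 2009.

[Fan *et al.*, 2021] Z. Fan, H. Fang, and M. Friedlander. Cardinality-constrained structured data-fitting problems. arXiv:2107.11373.

[Ghashami *et al.*, 2016] M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016. Theorem numbers follow arXiv:1501.01711.

[Hazan *et al.*, 2007] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[Lan, 2016] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

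[Lan *et al.*, 2020] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.

[Loginov *et al.*, 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[Martínez-Rubio and Guzmán, 2026] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.

[Nemirovski *et al.*, 2010] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.

[Obozov and Gasnikov, 2026] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

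[Rodomanov and Nesterov, 2023] A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. *Math. Program.*, 2023.

[Thekumparampil *et al.*, 2020] K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[Xiao *et al.*, 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, 2017.
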